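\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}

\title{Necessary and Sufficient Distributed Conditions for Small-Signal Stability of $dq$-Modeled Inverters on Every Unbalanced RL Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play stability certificates for inverters are typically sufficient conditions derived for balanced networks. On an unbalanced network the dynamics are time-periodic and couple infinitely many frequencies. In this work, a necessary and sufficient condition is derived, without harmonic truncation, for a set of inverter types to be stable in any number on every unbalanced RL network with $R/X$ ratios in a given range. The controllers may have any finite order. Each linearized inverter is assumed to be fixed, time-invariant in its $dq$ frame and stable on a stiff bus, with nonvanishing mirror-frequency coupling and an RL coupling branch whose ratio lies in the range. The condition consists of closed-form pairwise inequalities involving one common phase function. When it fails, an unstable network is constructed from lines that may be strongly unbalanced. For the same inverters, stability on all strictly passive unbalanced networks is shown to be equivalent to stability of each pair on all strictly passive balanced two-bus networks. For unloaded droop inverters with common per-unit parameters in a stated range, the RL condition is solved exactly and becomes a single bound on the droop gains. Finally, two self-supplying grid-forming units that synchronize over a line, but respond to voltage with different proportions of active and reactive power, are shown to be destabilized by a suitable network with uniform $R/X$ and arbitrarily small unbalance in each line.
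\end{abstract}

\section*{Nomenclature}
\begin{tabular}{cl}
$\omega,\ \Omega$ & Frequencies in the $dq$ and stationary frames\\
$v,\ i$ & Terminal voltage and current deviations\\
$R_k,\ X_k$ & Coupling resistance and reactance of type $k$\\
$Y_k,\ H_k$ & Its $dq$ and sequence admittance matrices\\
$\bR,\ \bL$ & Network resistance and inductance matrices\\
$(r_1,r_2)$ & Range of $R/X$ ratios\\
$\theta$ & Common phase function\\
$m_p,\ m_q$ & \textit{P-f} and \textit{Q-V} droop gains\\
$\tau$ & Power filter time constant, in units of $1/\omega_o$\\
$\He A$ & Hermitian part $(A+A^*)/2$
\end{tabular}

\section{Introduction}
A microgrid changes over its lifetime as inverters are added, conductors are replaced and feeders are reconfigured. Its operator therefore needs conditions that can be checked on the inverters alone and that remain valid whatever the network turns out to be. Distribution networks are lossy and unbalanced, and their electromagnetic transients interact with the inverter controls, so useful conditions must account for all three effects.

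Nandanoori \emph{et al.} \cite{nandanoori} posed this problem for droop-controlled inverters. They derived sufficient conditions for pairs of neighboring buses and measured their conservativeness numerically. This leads to the questions studied here. Which distributed condition is the least conservative one possible on unbalanced networks? When does an analysis of balanced networks already give the right answer?

\subsection{Review of Relevant Works}
The conditions in \cite{nandanoori} extend those in \cite{vorobev2017}. They use dynamic phasors at the fundamental frequency and a first-order expansion of the line dynamics. For balanced networks, later work includes spectral stability regions \cite{gorbunov2021}, gain and phase conditions \cite{huang}, parametric certificates \cite{haberle} and plug-and-play conditions \cite{hallinan}.

The closest results are those in \cite{vorobev2019,vorobev2026,gorbunov2026}. There, a common $2\times2$ multiplier and a homotopy certify black-box inverters on every \emph{balanced} network with $R/X$ ratios in a given range, and the best multiplier is found by semidefinite programming. The sufficiency proof below follows the same pattern. In those works, infeasibility excludes a multiplier but does not exhibit an unstable network. It thus leaves open whether the conservatism comes from the method or from the limited information, a distinction made in \cite{peng}.

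For unbalanced systems, network-level conditions are given in \cite{nudehi} with a quasi-steady-state network model. An inverter couples each frequency to its mirror frequency \cite{rygg}, and unbalance extends this coupling to further harmonics. The resulting models are used in \cite{zhang,liao,zeng} to study a converter on a given grid.

Several classical ideas are also used. For a single inverter, the inequalities below have the form of the two-port criterion of Llewellyn and Rollett \cite{llewellyn,rollett}, and the passage from balanced to unbalanced networks parallels the cascading of absolutely stable two-ports. Scaling tests are known in robust control to become exact when the plant is replicated \cite{ball}. Synthesis by superposition of rank-one responses appears in \cite{milton,guevara}, and passive networks with voltage gain above one appear in \cite{epstein}.

\subsection{Summary of Contributions}
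All results concern fixed, time-invariant $dq$ linearizations of the inverters. The first two require Assumptions A1--A3 of Section~\ref{sec:model}. The contributions are:
\begin{enumerate}
\item a pairwise condition that is necessary and sufficient for stability on all unbalanced RL networks with ratios in a given range, with no bound on size or unbalance (Theorem~\ref{thm:rl});
\item a proof that, for the class of strictly passive networks, balanced two-bus systems decide stability on all unbalanced networks (Theorem~\ref{thm:passive});
\item the exact droop limit for unloaded inverters with common per-unit parameters in a stated range (Theorem~\ref{thm:droop}), which for $m_q=0$ lies below the balanced limit by a factor of at least $0.48\tau$ (Proposition~\ref{prop:balanced});
\item a proof that unequal local loads allow a synchronizing pair of inverters to be destabilized by a network of arbitrarily slightly unbalanced lines (Theorem~\ref{thm:load}).
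\end{enumerate}
Section~\ref{sec:model} gives the model, Section~\ref{sec:main} the general conditions, and Section~\ref{sec:droop} the results on droop control. Section~\ref{sec:conclusion} concludes.

\section{Description of Microgrid Model}\label{sec:model}
\subsection{Full-Scale Electromagnetic Model}
Time is scaled so that the nominal frequency is $\omega_o=1$. Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $e_d=(1,0)^\top$ and $e_q=(0,1)^\top$.

A \emph{unit} is an inverter together with its filter and any balanced local load. Finitely many \emph{types} of units are given. Unit $a\in\{1,\dots,N\}$ has a type $k$, a rating $\sigma_a>0$ and a steady-state angle $\delta_a$. Let $v_a,i_a\in\mathbb R^2$ be the deviations of its terminal voltage and incoming current in stationary (Clarke) coordinates. The $dq$ variables $\hat v=e^{-J(t+\delta_a)}v_a$ and $\hat\imath=\sigma_a^{-1}e^{-J(t+\delta_a)}i_a$ satisfy
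\begin{equation}\label{eq:unit}
\begin{aligned}
X_k(\dot{\hat\imath}+J\hat\imath)+R_k\hat\imath&=\hat v-C_k\xi,\\
\dot\xi&=A_k\xi+B_k\hat\imath .
\end{aligned}
\end{equation}
Here $R_k,X_k>0$ describe the coupling branch and $C_k\xi$ is the voltage behind it. The real matrices $A_k,B_k,C_k$ are arbitrary and may include the filter and all control loops.

A type includes its operating point, which is held fixed as the network varies. If the units share one balanced terminal voltage and exchange no steady-state current, then \eqref{eq:unit} is their exact linearization on any network of lines, balanced or not. Otherwise the steady-state currents are understood to be maintained by ideal sources, which disappear on linearization. As in \cite{nandanoori}, the periodic terms that a negative-sequence steady-state current would add to \eqref{eq:unit} are not modeled.

Fix $0\le r_1<r_2\le\infty$. An \emph{RL network} is a system
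\begin{equation}\label{eq:net}
\bL\dot y+\bR y=\Gamma^\top v,\qquad i=-\Gamma y,
\end{equation}
with $\Gamma$ real and with real symmetric matrices satisfying
\[
\bL\succ0,\qquad r_1\bL\prec\bR\prec r_2\bL .
\]
The upper bound is void if $r_2=\infty$. The vector $y$ lists independent branch currents, including zero-sequence currents. This form covers unbalanced lines with mutual coupling, single-phase laterals, RL shunts and buses without units. The network is \emph{anchored} if $\Gamma$ has full row rank.

A \emph{line network} is a connected graph of three-phase lines, each with its own symmetric $3\times3$ matrices $L_e\succ0$ and $r_1L_e\prec R_e\prec r_2L_e$. It may contain buses without units. It is anchored if one of its buses is the \emph{reference}, a stiff bus with zero voltage deviation, and is called \emph{floating} otherwise.

Eliminating $v$ from \eqref{eq:unit} and \eqref{eq:net} gives a linear differential equation with smooth $2\pi$-periodic coefficients. Stability always refers to this equation. A statement about every network covers every number, assignment of types, rating and angle of the units.

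\subsection{Sequence-Domain Model}
The impedance of type $k$ is
\[
Z_k(s)=(R_k+sX_k)I+X_kJ+C_k(sI-A_k)^{-1}B_k .
\]
Let $u_\pm=(1,\mp j)^\top/\sqrt2$, so that $Ju_\pm=\pm ju_\pm$, and put
\[
U=[u_+\ u_-],\qquad Y_k=Z_k^{-1},\qquad H_k=U^*Y_kU .
\]
The matrix $H_k(j\omega)$ acts on the $u_+$ component at stationary frequency $\omega+1$ and the $u_-$ component at $\omega-1$ \cite{rygg}. Since $Y_k$ is real, $H_k(-j\omega)$ is obtained from $H_k(j\omega)$ by conjugating and exchanging the two indices. In Section~\ref{sec:main}, every type is assumed to satisfy the following.
\begin{itemize}
\item[A1.] The system \eqref{eq:unit} with $\hat v=0$ is exponentially stable.
\item[A2.] The off-diagonal entries of $H_k(j\omega)$ are nonzero for all real $\omega$.
\item[A3.] $r_1<R_k/X_k<r_2$.
\end{itemize}
Assumption A2 is generic, since it only excludes zeros of a complex rational function on the imaginary axis.

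A \emph{neutral solution} is a complex solution equal to $e^{j\omega t}$ times a $2\pi$-periodic function, with $\omega$ real. A nonzero one exists exactly when a Floquet multiplier lies on the unit circle. Its signals have expansions such as
\[
v_a(t)=\sum_{\Omega\in\omega+\mathbb Z}\big(v_a^+(\Omega)u_++v_a^-(\Omega)u_-\big)e^{j\Omega t}.
\]
The stacked coefficients of $e^{j\Omega t}$ are written $v(\Omega)$, $i(\Omega)$ and $y(\Omega)$.

\section{Main Result: Exact Stability Conditions}\label{sec:main}
\subsection{Multiplier Reformulation of Stability Conditions}
Call a function $\theta:\mathbb R\to\mathbb R$ \emph{admissible} if
\begin{equation}\label{eq:adm}
r\cos\theta(\Omega)+\Omega\sin\theta(\Omega)\ge0
\end{equation}
for all $\Omega$ and all $r\in(r_1,r_2)$. No regularity is required. For each type and each $\omega$, define
\begin{align*}
M_k&=\diag\big(e^{j\theta(\omega+1)},e^{j\theta(\omega-1)}\big)H_k(j\omega),\\
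\kappa_k&=2\re M_k^{11}\re M_k^{22}-\re(M_k^{12}M_k^{21}),\\
\lambda_k&=\kappa_k+\big(\kappa_k^2-|M_k^{12}M_k^{21}|^2\big)^{1/2}.
\end{align*}
The distributed conditions are that, for all types $k$ and $m$,
\begin{equation}\label{eq:pair}
\begin{gathered}
\re M_k^{11}\ge0,\quad \re M_k^{22}\ge0,\quad \kappa_k\ge|M_k^{12}M_k^{21}|,\\
\lambda_k\lambda_m\ge|M_k^{12}M_m^{21}|^2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:local}
Let $\theta$ be admissible.
\begin{itemize}
\item[(i)] Conditions \eqref{eq:pair} hold at $\omega$ if and only if some $\gamma>0$ satisfies
\begin{equation}\label{eq:lmi}
\He[\diag(\gamma,1)M_k]\succeq0\quad\text{for all }k.
\end{equation}
\item[(ii)] There is $\bar\omega$, independent of $\theta$, such that \eqref{eq:lmi} holds with $\gamma=1$ whenever $|\omega|\ge\bar\omega$.
\item[(iii)] If $\He[\diag(h_+,h_-)H_k(j\omega)]\succeq0$ and one of the complex numbers $h_\pm$ is zero, then so is the other.
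\end{itemize}
\end{lemma}
\begin{proof}
(i) For one type, \eqref{eq:lmi} says that the diagonal entries are nonnegative and that
\[
|M_k^{12}|^2\gamma^2-2\kappa_k\gamma+|M_k^{21}|^2\le0 .
\]
By A2, this has a positive solution exactly when $\kappa_k\ge|M_k^{12}M_k^{21}|$. The solutions then form the interval $[\,|M_k^{21}|^2/\lambda_k,\ \lambda_k/|M_k^{12}|^2\,]$. Finitely many closed intervals meet exactly when no left endpoint exceeds a right endpoint, which is the last condition in \eqref{eq:pair}.

(ii) Write $M_k=DH_k$. The matrix $\He M_k$ is congruent to
\[
\He(D^*H_k^{-1})=X_k\diag\big(q(\omega+1),q(\omega-1)\big)+O(1/|\omega|),
\]
where $q(\Omega)$ is the left side of \eqref{eq:adm} at $r=R_k/X_k$. By A3, there is $\eta>0$ with $r\pm\eta\in(r_1,r_2)$. Then \eqref{eq:adm} gives $\eta|\cos\theta|\le q$, and hence $|\Omega\sin\theta|\le(1+r/\eta)q$. Since $|\cos\theta|+|\sin\theta|\ge1$, the function $q$ has a positive lower bound on $|\Omega|\ge1$ that does not depend on $\theta$.

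(iii) A positive semidefinite $2\times2$ matrix with a zero diagonal entry is diagonal. The claim follows from A2.
\end{proof}

An unbalanced network exchanges power between the two sequences at each $\Omega$, so a weighted power balance must give both the same weight. The frequencies $\dots,\Omega-2,\Omega,\Omega+2,\dots$ coupled by the units form a path. Because a path has no cycles, the ratios $\gamma$ can always be combined into such weights.

\begin{lemma}\label{lem:power}
Suppose that $\theta$ is admissible and \eqref{eq:pair} holds for all $\omega$. There is a function $w>0$ such that every neutral solution satisfies
\begin{equation}\label{eq:power}
\sum_\Omega w(\Omega)\re\big[e^{j\theta(\Omega)}v(\Omega)^*i(\Omega)\big]\ge0,
\end{equation}
and the series converges absolutely.
\end{lemma}
\begin{proof}
Choose $\gamma(\omega)$ satisfying \eqref{eq:lmi}, with $\gamma=1$ for $|\omega|\ge\bar\omega$. Set $w=1$ on $[-1,1)$ and extend it by $w(\omega+1)=\gamma(\omega)w(\omega-1)$. Then $w$ is bounded on each set $\omega+\mathbb Z$. Put $h=we^{j\theta}$.

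At the $dq$ frequency $\nu$, unit $a$ sees the sequence voltages $e^{-j\delta_a}v_a^+(\nu+1)$ and $e^{j\delta_a}v_a^-(\nu-1)$. By A1, the corresponding currents are obtained by applying $\sigma_aH_k(j\nu)$. Hence \eqref{eq:lmi} gives
\[
\re\sum_\pm h(\nu\pm1)\,\overline{v_a^\pm(\nu\pm1)}\,i_a^\pm(\nu\pm1)\ge0 .
\]
Summing over $a$ and $\nu$ yields \eqref{eq:power}. The rearrangement is valid because $h$ is bounded on these frequencies and the Fourier coefficients are square summable.
\end{proof}

\subsection{Construction of Unstable Networks}
Balanced lines with a common ratio produce only Laplacian-type admittance matrices. Unbalanced lines have no such restriction. Below, $p$ is the Laplace variable of the stationary frame.

\begin{lemma}\label{lem:synth}
Let $r\in(r_1,r_2)$, and let $G\succ0$ be a real symmetric $2N\times2N$ matrix. There is an anchored line network with $R_e=rL_e$ on every line whose admittance at the $N$ unit buses is $G/(p+r)$.
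\end{lemma}
\begin{proof}
Use lines whose zero sequence is uncoupled from the two Clarke axes. Call the inverse of the $2\times2$ inductance block the \emph{weight} of a line. A network of such lines has admittance $G/(p+r)$, where $v^\top Gv$ is the sum of the weighted squared voltage drops, minimized over the voltages of the buses without units. By scaling and parallel connection, the attainable matrices $G$ form a convex cone. A convex set in finite dimensions contains the interior of its closure. It therefore suffices to show that this closure contains $gg^\top$ for a dense set of vectors $g=(g_1,\dots,g_N)$ with $g_a\in\mathbb R^2$.

Put $t_a=g_1+\dots+g_a$, and assume that $t_{a-1}$ and $g_a$ are independent for $a\ge2$. Build a trunk with bus voltages $x_1=v_1,x_2,\dots,x_N$, ending at the reference $x_{N+1}=0$. Give its $a$th segment the weight $t_at_a^\top$. For $a\ge2$, join unit $a$ to trunk bus $a$ with weight $g_ag_a^\top$. The quantity to be minimized is the sum of the squares of the $2N-1$ linear forms
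\[
t_a^\top(x_a-x_{a+1})\ \ (a\ge1),\qquad g_a^\top(v_a-x_a)\ \ (a\ge2).
\]
These forms add up to $g^\top v$. By independence, choosing $x_2,\dots,x_N$ in turn assigns arbitrary values, in exactly one way, to all of them except the last trunk form. The minimum is therefore $(g^\top v)^2/(2N-1)$, and the Hessian in $(x_2,\dots,x_N)$ is positive definite. Adding $\epsilon I$ to every weight gives genuine lines, and the Schur complement is continuous as $\epsilon\to0$.
\end{proof}

Fix a noninteger $\omega$. For $l\in\mathbb Z$, put $\Omega_l=\omega+2l+1$ and
\[
\mathcal O_l=\{-c(r-j\Omega_l):\ c>0,\ r_1<r<r_2\}.
\]
This is an open convex cone in $\mathbb C$. A \emph{probe} of order $l$ is a type $k$ together with vectors $v=(v^+,v^-)$ and $i=(i^+,i^-)$ such that $i=H_kv$ or $v=H_k^{-1}i$ at $j(\omega+2l)$, the matrix used having no pole there. For a finite family of probes $q$ with orders $l_q$, define
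\begin{equation}\label{eq:S}
S_l=\sum_{q:\,l_q=l}\overline{v_q^+}\,i_q^+\ +\sum_{q:\,l_q=l+1}\overline{v_q^-}\,i_q^- .
\end{equation}

\begin{lemma}\label{lem:unstable}
Suppose that a family of $n\ge1$ probes has $S_l\in\mathcal O_l$ for each $l$ for which \eqref{eq:S} contains a term. Then an anchored line network with $2n$ units, and a floating one with $4n$ units, have exponentially growing solutions. Their lines use only two $R/X$ ratios. Assumptions A1--A3 are not needed.
\end{lemma}
\begin{proof}
Replace $j\omega$ by $s=\epsilon+j\omega$, keeping $v_q$ or $i_q$ fixed in each probe, and put $p_l=s+j(2l+1)$. Choose $r'<r''$ in $(r_1,r_2)$ close enough to its ends, and then $\epsilon>0$ small. By continuity,
\[
-S_l=\frac{\alpha_l}{p_l+r'}+\frac{\beta_l}{p_l+r''},\qquad \alpha_l,\beta_l>0 .
\]
For each probe, install two units of its type with rating $1$ and angle $0$. Let $f_q\in\mathbb C^{2n}$ equal $(1,j)/\sqrt2$ on these two units and zero elsewhere. Set
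\[
V_l=\sum_{l_q=l}v_q^+\,f_q\otimes u_++\sum_{l_q=l+1}v_q^-\,f_q\otimes u_-,
\]
and define $I_l$ in the same way. The signals $\sum_lV_le^{p_lt}$ and $\sum_lI_le^{p_lt}$ satisfy the equations of all the units, and $V_l^*I_l=S_l\ne0$.

Let $E_l$ be the span of the vectors $f_q\otimes u_\pm$ that occur in $V_l$. Since $f_q^*\bar f_q=0$, the spaces $E_l$ and their complex conjugates form an orthogonal decomposition of $\mathbb C^{4n}$. On $E_l$, put
\begin{align*}
G''&=\beta_l\|V_l\|^{-2}\,\mathrm{Id},\\
z_l&=-(p_l+r')\big(I_l+G''V_l/(p_l+r'')\big),\\
G'&=z_lz_l^*/\alpha_l+\mathrm{Id}-V_lV_l^*/\|V_l\|^2 .
\end{align*}
Then $V_l^*z_l=\alpha_l$, so $G'V_l=z_l$ and $G'\succ0$. Extend both maps to the conjugate spaces by $G\bar x=\overline{Gx}$. They become real symmetric positive definite matrices, and
\[
\Big(\frac{G'}{p_l+r'}+\frac{G''}{p_l+r''}\Big)V_l=-I_l\quad\text{for all }l .
\]
Realize the two terms by Lemma~\ref{lem:synth} and connect them in parallel. The signals above then solve the microgrid equations and grow at rate $\epsilon$.

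For the floating network, take two copies and merge their reference buses into one ordinary bus. Give the two copies opposite solutions. The merged bus has zero voltage deviation and its currents cancel.
\end{proof}

\subsection{Conditions for RL Networks}
\begin{theorem}\label{thm:rl}
For types of the form \eqref{eq:unit} satisfying A1--A3, the following are equivalent.
\begin{itemize}
\item[(a)] The microgrid is exponentially stable on every anchored RL network.
\item[(b)] On no floating line network does the microgrid have an exponentially growing solution.
\item[(c)] There is an admissible $\theta$ for which \eqref{eq:pair} holds at every real $\omega$.
\end{itemize}
If (c) fails, exponential growth occurs on an anchored line network and on a floating one, each using only two $R/X$ ratios.
\end{theorem}
\begin{proof}
(c)$\Rightarrow$(a). Consider a neutral solution. If $y(\Omega)=0$, then $i(\Omega)=0$. If $y=y(\Omega)\ne0$, then \eqref{eq:net} gives
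\[
\re\big[e^{j\theta}v(\Omega)^*i(\Omega)\big]=-(y^*\bL y)(r\cos\theta+\Omega\sin\theta),
\]
where $r=y^*\bR y/y^*\bL y\in(r_1,r_2)$. This is nonpositive by \eqref{eq:adm}. It is negative when $\Omega\ne0$, because a nonnegative affine function of $r$ with a zero inside the interval would vanish identically. By \eqref{eq:power}, $y(\Omega)=0$ for all $\Omega\ne0$. Since the network is anchored, $v(\Omega)=i(\Omega)=0$ there as well.

If $\Omega=0$ is among the frequencies, apply A2 at the $dq$ frequency $1$. From $v_a^+(2)=i_a^+(2)=0$ it follows that $v_a^-(0)=0$. The $dq$ frequency $-1$ gives $v_a^+(0)=0$ in the same way. Thus $v=0$, and the solution vanishes by A1 and $\bR\succ0$. Hence no anchored network has a Floquet multiplier on the unit circle.

Choose coordinates $y=(y_1,y_2)$ in which $\Gamma=[I\ 0]$ and $\bL$ is block diagonal. The network $(\epsilon\bL,\epsilon\bR,\Gamma)$ is then described by $i=-y_1$ and
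\begin{align*}
v&=\epsilon(\bL_{11}\dot y_1+\bR_{11}y_1+\bR_{12}y_2),\\
0&=\bL_{22}\dot y_2+\bR_{22}y_2+\bR_{21}y_1 .
\end{align*}
Since $X_k>0$, the closed loop is a differential equation of fixed order that depends continuously on $\epsilon\in[0,1]$. At $\epsilon=0$ it is a cascade of exponentially stable systems. No multiplier meets the unit circle for $\epsilon>0$, so it is exponentially stable at $\epsilon=1$.

(a)$\Rightarrow$(b). Add to a floating network the states $\dot y'+ry'=\epsilon v$, with $r\in(r_1,r_2)$ and $i=-\Gamma y-\epsilon y'$. The result is anchored for $\epsilon>0$. Letting $\epsilon\to0$ shows that no multiplier lies outside the closed unit disk.

(b)$\Rightarrow$(c). Fix an integer $K\ge\bar\omega/2$ and a noninteger $\omega\in[0,2)$. The vectors $(S_l)_{l=-K-1}^{K}$ produced by finite families of probes with orders $|l|\le K$ form a convex cone. By Lemma~\ref{lem:unstable}, this cone misses the open convex cone $\prod_l\mathcal O_l$. Some nonzero functional $\re\sum_lh_lS_l$ is therefore nonnegative on the first cone and nonpositive on the second. This means that
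\begin{equation}\label{eq:finite}
\begin{aligned}
&\re[h_l(r-j\Omega_l)]\ge0,&&-K-1\le l\le K,\\
&\He[\diag(h_l,h_{l-1})H_k(j\omega+2jl)]\succeq0,&&|l|\le K,
\end{aligned}
\end{equation}
for all $r\in(r_1,r_2)$ and all $k$. Normalizing $(h_l)$ and taking limits gives nonzero solutions of \eqref{eq:finite} for $\omega=0$ and $\omega=1$ also.

By Lemma~\ref{lem:local}(iii), every $h_l$ is nonzero. Put $\theta(\Omega_l)=\arg h_l$ for $-K-1\le l\le K$, and $\theta(\Omega_l)=0$ for all other $l$. As $\omega$ ranges over $[0,2)$, this defines an admissible $\theta$ on $\mathbb R$. Conditions \eqref{eq:pair} hold at $\omega+2l$ by Lemma~\ref{lem:local}(i), using $\gamma=|h_l/h_{l-1}|$ when $|l|\le K$ and Lemma~\ref{lem:local}(ii) otherwise.

If (c) fails, the two cones must meet for some noninteger $\omega$, and Lemma~\ref{lem:unstable} gives the last statement.
\end{proof}

No test based only on the types and on $(r_1,r_2)$ can therefore certify more than (c). The search for $\theta$ is the finite convex problem \eqref{eq:finite}, one for each $\omega\in[0,2)$, and needs only terminal admittances. In the language of \cite{vorobev2026}, unbalance restricts the free $2\times2$ multiplier to the form $\diag(h(\omega+1),h(\omega-1))$ in sequence coordinates, with a single scalar function $h$.

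A guaranteed tie to a stiff grid can be included in a type. Suppose a balanced branch with reactance $X_0$, current $\hat\imath_0$ and ratio in $(r_1,r_2)$ joins the terminal to the reference. Taking $X_k\hat\imath-X_0\hat\imath_0$ as an extra state restores the form \eqref{eq:unit}, preserves A1--A3, and adds a diagonal term with positive real part to $H_k(j\omega)$. By Lemma~\ref{lem:local}(ii), any types satisfy (c) with $\theta=0$ once their ties are strong enough. Theorem~\ref{thm:rl} decides exactly which tie strengths suffice, including for loaded or grid-following units.

\subsection{Conditions for Passive Networks}
Capacitors can be included by passing to general passive networks. A \emph{strictly passive network} is a relation $v=-Z(p)i$, where $Z$ is a real proper $2N\times2N$ transfer matrix with an exponentially stable realization and $\He Z(j\Omega)\succ0$ for all real $\Omega$. It is a \emph{balanced two-bus network} if $Z=Z_0\otimes I_2$ with $Z_0$ symmetric and of size $2\times2$. Here $(r_1,r_2)=(0,\infty)$, so A3 holds automatically.

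\begin{theorem}\label{thm:passive}
For types of the form \eqref{eq:unit} satisfying A1 and A2, the following are equivalent.
\begin{itemize}
\item[(a)] The microgrid is exponentially stable on every strictly passive network, of any size and any unbalance.
\item[(b)] Every pair of units is exponentially stable on every strictly passive balanced two-bus network.
\item[(c)] Conditions \eqref{eq:pair} hold at every real $\omega$ with $\theta=0$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Under (c), the terms of \eqref{eq:power} are $-w(\Omega)\,i(\Omega)^*\He Z(j\Omega)\,i(\Omega)$. A neutral solution thus has $i=0$, and hence vanishes. The homotopy $\epsilon Z$, $0\le\epsilon\le1$, gives (a).

Assume (b). Fix two types, possibly equal, and $\omega\notin\{0,\pm1\}$. Apply arbitrary sequence voltages at the $dq$ frequency $\omega$ to one unit of each type, with rating $1$ and angle $0$. Collect the voltages and currents at the two buses in $v^\pm,i^\pm\in\mathbb C^2$. By the Toeplitz--Hausdorff theorem, the points
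\[
\big(\re[(v^+)^*i^+],\ \re[(v^-)^*i^-]\big)
\]
form a convex cone in $\mathbb R^2$. Suppose that it meets the open negative quadrant.

First, if $x,v\in\mathbb C^2$ and $\re(x^*v)>0$, there is a complex symmetric $W$ with $\re W\succ0$ and $Wx=v$. To see this, take a unitary $Q$ that maps $v+x$ to $\|v+x\|(1,0)^\top$. Put $(c_1,c_2)^\top=\bar Q(v-x)/\|v+x\|$, a vector of norm less than one, and
\[
S=Q^\top\begin{bmatrix}c_1&c_2\\c_2&-\bar c_1c_2/\bar c_2\end{bmatrix}Q,
\]
with last entry $0$ if $c_2=0$. The middle factor has orthogonal columns, so $\|S\|<1$. Also $S(v+x)=v-x$, so $W=(I-S)^{-1}(I+S)$ is as required. Let $W_\pm$ be such matrices with $W_\pm(-i^\pm)=v^\pm$.

Second, some strictly passive symmetric $Z_0$ has $Z_0(j(\omega\pm1))=W_\pm$. The attainable pairs of values form a convex cone, so it suffices to show that they are dense among the pairs with $\re W_\pm\succ0$. Diagonalizing the real and imaginary parts simultaneously writes any such matrix as a sum of terms $z\,gg^\top$ with $g$ real and $\re z>0$. A parallel RLC circuit with any sufficiently large capacitance can be tuned to have impedance $z$ at one of the frequencies $\omega\pm1$. Its impedance at the other tends to zero as the capacitance grows, because $|\omega+1|$ and $|\omega-1|$ are distinct and nonzero. Sums of these impedances multiplied by $gg^\top$, plus $\epsilon I$, prove density.

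The network $Z_0\otimes I_2$ sustains the undamped voltage $\sum_\pm v^\pm\otimes u_\pm e^{j(\omega\pm1)t}$, contrary to (b). The cone therefore misses the negative quadrant. Separation gives $h_\pm\ge0$, not both zero, with $\He[\diag(h_+,h_-)H_k(j\omega)]\succeq0$ for both types. Parts (iii) and (i) of Lemma~\ref{lem:local} give \eqref{eq:pair} for this pair. The three excluded frequencies follow by continuity.
\end{proof}

Passivity of the units is the special case $\gamma=1$ of \eqref{eq:lmi}. Theorem~\ref{thm:passive} allows any $\gamma(\omega)$ common to all types.

\section{Results for Droop-Controlled Inverters}\label{sec:droop}
\subsection{Effect of Droop Gains}
Consider the droop law of \cite{nandanoori}, with ideal inner loops, behind a coupling impedance $R+jX$. At no load and unit voltage, the internal voltage deviation $(\rho,\phi)^\top$ satisfies
\begin{equation}\label{eq:droop}
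\tau\ddot\phi+\dot\phi=m_p\hat\imath_d,\qquad \tau\dot\rho+\rho=-m_q\hat\imath_q .
\end{equation}
With $f=1/(1+\tau s)$, the impedance of the unit is
\[
Z(s)=\begin{bmatrix}R+sX&-X-m_qf\\X+m_pf/s&R+sX\end{bmatrix}.
\]
All inverters have the same parameters on their own per-unit bases, and their ratings are arbitrary. Assume that
\begin{equation}\label{eq:range}
m_p>0,\quad 0\le m_q\le X,\quad \tau\ge6,\quad \frac2\tau\le\frac RX\le2 .
\end{equation}
At 60~Hz, $\tau\ge6$ means a filter cutoff of at most 10~Hz. Define
\[
\chi=\min_{0\le\omega\le1/2}(1-\omega)(1+\tau^2\omega^2).
\]
The minimum is attained at $\omega_*=(1-\sqrt{1-3/\tau^2})/3$, and $0.99<\chi<1$.

\begin{theorem}\label{thm:droop}
Consider the unloaded inverters \eqref{eq:droop} under \eqref{eq:range}, with $(r_1,r_2)=(0,\infty)$. If
\begin{equation}\label{eq:limit}
m_p\tau\le m_q+2\chi X,
\end{equation}
then the microgrid is exponentially stable on every anchored RL network, and on every floating line network each solution converges exponentially to a common phase shift. If \eqref{eq:limit} fails, then an anchored line network with two inverters, and a floating one with four, have exponentially growing solutions.
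\end{theorem}
\begin{proof}
After dividing $Z$ by $X$, assume that $X=1$. Put $\mu=m_p\tau$ and $n=m_q$. For $\omega>0$, put $x=\tau\omega$, $F=1/(1+x^2)$ and
\begin{gather*}
\alpha=\mu+n,\qquad \beta=\mu/x-nx,\qquad T=\mu/x+nx,\\
\Delta=(1-\omega)(1+x^2)-(\mu-n)/2 .
\end{gather*}
Direct calculation shows that $W=\diag(-j,j)U^*Z(j\omega)U$ equals
\[
W=\begin{bmatrix}1+\omega-jR+d&d'\\d'&1-\omega+jR+d\end{bmatrix},
\]
where $d=\frac F2(n-\mu-jT)$ and $d'=-\frac F2(\alpha+j\beta)\ne0$. Note that $\re W_{22}=F\Delta$.

\emph{Step 1: low frequencies.} Assume \eqref{eq:limit} and let $0<\omega\le1/2$. Then $\Delta\ge0$ and $\mu\le n+2\le3$. We find $\zeta$ with $|\zeta|=1$ and $0\le\arg\zeta\le\pi/2$ such that $P=\He[\diag(\zeta,1)W]\succeq0$.

If $\mu F<1-\omega^2$, take $\zeta=1$. Then $P$ has positive trace and determinant $(1-\mu F)(1+nF)-\omega^2>0$.

Otherwise, if $\beta\ge\alpha$, let $\varphi=\arctan(\alpha/\beta)\le\pi/4$ and take $\zeta=e^{2j\varphi}=-\bar d'/d'$. Then $P$ is diagonal and $P_{22}=F\Delta\ge0$. Since $|n-\mu|\le\alpha$ and $T\ge\beta$, we have $|\arg(jd)|\le\varphi$. Hence $\re(\zeta d)\ge0$ and $P_{11}>0$.

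In the remaining case, $E=\alpha-\beta>0$ and $\mu\ge(1-\omega^2)(1+x^2)$. Take $\zeta=j$. Then $P_{11}=R+FT/2$ and
\[
\det P=(R+FT/2)F\Delta-F^2E^2/8,
\]
so $P\succ0$ will follow from $T\ge E$ and $4\Delta\ge E$. From $\omega\le1/2$ and $\mu\le3$ we get $x^2\le3$. Since $\omega\le x/6$, also $\mu\ge(1-x^2/36)(1+x^2)$. This bound increases with $x$ on that range and exceeds $3$ at $x=3/2$. Thus $x<3/2$ and $\mu\ge1\ge n$.

Now $T-E=\mu(2-x)/x-n$ is nonnegative for $x\le1$. For $1\le x\le3/2$,
\[
\mu\frac{2-x}x\ge\frac{15}{16}\Big(\frac2x-(x-1)^2\Big)\ge\frac{15}{16}\cdot\frac{13}{12}>n .
\]
Next, using $\omega\le x/6$, $x\le3/2$ and $3-1/x\le1+x$,
\begin{align*}
4\Delta-E&=4(1-\omega)(1+x^2)-\mu(3-1/x)+n(1-x)\\
&\ge4-\tfrac23x+3x^2-(2+n)(1+x)+n(1-x)\\
&\ge3x^2-\tfrac{14}3x+2>0 .
\end{align*}
In all three cases $W$ is nonsingular. In the second, a null vector would have first entry zero, which is impossible as $d'\ne0$.

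\emph{Step 2: the phase function.} Define an odd function $\theta$ by $\theta=\pi/2$ on $[1/2,1]$, by $\theta(1+\omega)=\pi/2-\arg\zeta(\omega)$ for $0<\omega\le1/2$, and by $\theta=0$ elsewhere on $[0,\infty)$. It is admissible. With $D$ as in the proof of Lemma~\ref{lem:local}, Step 1 says that $\He(D^*U^*ZU)\succeq0$ for $0<\omega\le1/2$.

For $\omega>1/2$, this matrix is positive definite. The coupling branch contributes diagonal entries $R\cos\theta+\Omega\sin\theta\ge\min(R,1/2)\ge2/\tau$, while the droop terms have norm $|f|\max(m_p/\omega,n)<2/\tau$. At $\omega=0$, one has $JY(0)=\diag(1/(1+n),0)$ and $M=U^*JY(0)U\succeq0$. Negative frequencies follow by symmetry. Hence \eqref{eq:lmi} holds with $\gamma=1$ at every $\omega$. This value of $M$ and $d'\ne0$ also give A2.

\emph{Step 3: stability.} The characteristic polynomial of one unit is $s(1+\tau s)^2\det Z(s)$. It has no nonzero imaginary root by Steps 1 and 2, and its constant term is $m_p(1+n)>0$. Scaling both gains toward zero preserves \eqref{eq:range} and \eqref{eq:limit}. For small gains, four roots lie near $-1/\tau$ and $-R\pm j$. The fifth is real, and is negative by the sign of the constant term. Thus A1 holds and Theorem~\ref{thm:rl} applies.

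On a floating line network, the proof of Theorem~\ref{thm:rl} gives $y=0$ for every neutral solution, including at $\Omega=0$ because $\theta(0)=0$. By \eqref{eq:droop} and connectedness, the solution is a common phase shift. Since $\sum_ai_a=0$, the quantity $\sum_a\sigma_a(\phi_a+\tau\dot\phi_a)$ is conserved. It is nonzero on that shift, so the multiplier $1$ is algebraically simple. All other multipliers lie inside the unit circle.

\emph{Step 4: necessity.} Suppose that \eqref{eq:limit} fails, and take $\omega=\omega_*$. Then $\Delta<0$, $\mu>1.98$ and $x\le1/\tau\le1/6$, so $FT/2>2\ge R$. The probe of order $0$ with $i=(0,1)$ gives
\[
S_{-1}=R-FT/2+jF\Delta,
\]
which lies in the open third quadrant, that is, in $\mathcal O_{-1}$. Its voltage $v^+$ is nonzero because $d'\ne0$. A small $i^+$ of suitable phase therefore puts $S_0$ in $\mathcal O_0$ and leaves $S_{-1}$ in $\mathcal O_{-1}$. Lemma~\ref{lem:unstable} applies with one probe.
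\end{proof}

The limit \eqref{eq:limit} is independent of conductor types, line lengths, inverter sizes and topology. For $X=0.1$, $R=0.03$, $m_q=0.05$ and a 5~Hz filter at 60~Hz ($\tau=12$), it is $m_p\le2.08\%$.

\subsection{Effect of Unbalance}
Theorem~\ref{thm:passive} has no counterpart for RL line networks, where balanced lines can tolerate much larger gains.

\begin{proposition}\label{prop:balanced}
Assume \eqref{eq:range} and $m_q=0$. If $m_p<0.96X$, the inverters \eqref{eq:droop} are exponentially stable on every anchored network of balanced lines.
\end{proposition}
\begin{proof}
Apart from a decoupled zero sequence, the matrices in \eqref{eq:net} are $L_0\otimes I_2$, $R_0\otimes I_2$ and $\Gamma_0\otimes I_2$, and the $dq$ equations are time-invariant. Put $Q=\Gamma_0^\top\diag(\sigma_a)^{-1}\Gamma_0$, $L_1=L_0+XQ$ and $R_1=R_0+RQ$. At an eigenvalue $s=j\omega$ one has $\rho=0$, and eliminating $y_q$ gives
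\[
\big[(sL_1+R_1)L_1^{-1}(sL_1+R_1)+L_1\big]y_d=\Gamma_0^\top\phi .
\]
For $\omega=0$, \eqref{eq:droop} gives $\Gamma_0y_d=0$. Multiplying by $y_d^*$ shows that $y_d=0$, so the eigenvector vanishes.

For $\omega\ne0$, the right side is $-(m_pf/s)Qy_d$ and $y_d\ne0$. Multiply by $y_d^*$. The imaginary part shows that $y_d^*Qy_d\ne0$, so normalize it to $1$. Then $a=y_d^*L_1y_d\ge X$, $b=y_d^*R_1y_d\ge R$ and $c=y_d^*R_1L_1^{-1}R_1y_d\ge b^2/a$. The real and imaginary parts give
\[
\omega^2=\frac{a+c}{a+2\tau b},\qquad m_p=2b\omega^2(1+\tau^2\omega^2)\ge2b\tau^2\omega^4 .
\]
If $\tau b\le2a$, then $\omega^2\ge1/5$ and $m_p\ge2R\tau^2/25\ge0.96X$. Otherwise $a+2\tau b\le2.5\tau b$, and $m_p\ge0.32(a^2+b^2)^2/(a^2b)\ge0.96a$, because $(1+z^2)^2\ge3z$ for $z\ge0$. Thus no eigenvalue meets the imaginary axis for $0<m_p<0.96X$. Small gains are stable by Theorem~\ref{thm:droop}.
\end{proof}

For $m_q=0$, the balanced limit therefore exceeds the unbalanced one by a factor of at least $0.48\tau$. With the other values above, the balanced limit is at least $9.6\%$ and the unbalanced limit is $1.66\%$. The networks of Lemma~\ref{lem:synth} use strongly unbalanced lines, so a particular mildly unbalanced feeder may tolerate more than \eqref{eq:limit}.

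\subsection{Effect of Loads}
Let each grid-forming unit now supply its own load, so that the lines carry no steady-state current. Rotating the terminal voltage then draws no steady-state current, which means that $Y_k(0)e_q=0$. The vector $Y_k(0)e_d$ is the steady-state response to the voltage magnitude. If its direction differs between units, strong unbalance is not needed for instability.

Call a line \emph{$\epsilon$-balanced} if its zero sequence is uncoupled and its $2\times2$ inductance block is $\ell_e(I+S_e)$, where $\ell_e>0$ and $S_e$ is symmetric and traceless with $\|S_e\|\le\epsilon$.

\begin{theorem}\label{thm:load}
Let two units of the form \eqref{eq:unit}, with rating $1$ and angle $0$, satisfy A1 and $Y_k(0)e_q=0$. Let $Y_1(0)e_d$ and $Y_2(0)e_d$ be linearly independent. Suppose that, when the units are joined by a balanced line of ratio $r>0$, their $dq$ system has a simple zero eigenvalue and all other eigenvalues in the open left half-plane.

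Then, for every $\epsilon\in(0,1)$, this line can be extended to an anchored network of $\epsilon$-balanced lines, all with $R_e=rL_e$, that has an exponentially growing solution. A floating network of such lines with four units has one as well.

If, in addition, a weak balanced tie of ratio $r$ from either bus to the reference moves the zero eigenvalue to the left to first order, the anchored network can be chosen so that setting every $S_e$ to zero makes it exponentially stable.
\end{theorem}
\begin{proof}
Let $\mathcal Y(s)$ be the $4\times4$ nodal $dq$ admittance of the two units and the line. Then $\mathcal Y(0)$ has the right null vector $v_0=(e_q,e_q)$ and a real left null vector $\psi=(\psi_1,\psi_2)\ne0$. If $\psi_1=\psi_2$, this vector would be orthogonal to both $Y_k(0)e_d$, and hence zero. So $\psi_1\ne\psi_2$.

Attach an anchored network of admittance $\eta G/(p+r)$, and let $G_k$ be the sum of the two blocks in block row $k$ of $G$. At $\eta=0$, the Floquet multiplier $1$ is simple. Its exponent $s(\eta)$ and its solution therefore depend analytically on $\eta$. Write the current balance in the $dq$ frame, remove the factor $e^{s(\eta)t}$, and average over a period. Differentiating at $\eta=0$ and multiplying by $\psi^\top$ gives
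\begin{equation}\label{eq:first}
s'(0)\,\psi^\top\mathcal Y'(0)v_0=-\sum_{k=1}^2\psi_k^\top(rI+J)^{-1}\langle G_k\rangle e_q,
\end{equation}
where $\langle G_k\rangle$ is the time average of $e^{-Jt}G_ke^{Jt}$. It suffices to show that the right side takes both signs. Then $s'(0)>0$ for one choice of $G$, and small $\eta>0$ gives growth.

A \emph{tap} is a network of $\epsilon$-balanced lines of ratio $r$, attached only to the two buses, with one marked bus. The open-circuit voltage of that bus is $(I-T)v_1+Tv_2$ for a real $2\times2$ matrix $T$. Let $\mathcal T$ be the closure of the set of these matrices. It contains $0$ and $I$.

Join the marked buses of two taps by two lines in series with inductances $\ell L'$ and $\ell(I-L')$, and mark the middle bus. As $\ell\to\infty$, the matrix of the new tap tends to $T'+L'(T''-T')$. Scalar choices of $L'$ show that $\mathcal T$ is convex. The choices $L'=(I\pm S)/2$ show that $T\pm D\in\mathcal T$ implies $T\pm SD\in\mathcal T$. Apply this with $S=\epsilon\diag(1,-1)$ and then with $S=\epsilon\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ to obtain
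\begin{equation}\label{eq:bulge}
T\pm D\in\mathcal T\ \Longrightarrow\ T\pm\epsilon^2JD\in\mathcal T .
\end{equation}

Identify the plane of matrices $aI+bJ$ with $\mathbb C$. Its intersection with $\mathcal T$ is closed and convex, and has interior by \eqref{eq:bulge}. If it were not the whole plane, its boundary would have a point of differentiability. After a rigid motion, the set would lie in the upper half-plane and contain points $\pm a+jb$ with $b=o(a)$ as $a\downarrow0$. By \eqref{eq:bulge} it would contain $j(b-\epsilon^2a)$, a contradiction. So $\mathcal T$ contains the whole plane.

Finally, join the marked bus of a tap to the reference by a balanced line of inductance $\ell$. By reciprocity, $\ell G_1\to(I-T)^\top$ and $\ell G_2\to T^\top$ as $\ell\to\infty$. Thus $\ell$ times the right side of \eqref{eq:first} tends to an affine function of $T$. On the plane above, this function is
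\[
-\psi_1^\top z-(\psi_2-\psi_1)^\top T^\top z,\qquad z=(rI+J)^{-1}e_q\ne0 .
\]
It is not constant, so it takes both signs on $\mathcal T$, and hence on actual taps. This gives the anchored network. Doubling it as in Lemma~\ref{lem:unstable} gives the floating one.

When every $S_e$ is zero, $G_k=g_kI$ with $g_k\ge0$ and $g_1+g_2>0$. By linearity of \eqref{eq:first}, the additional hypothesis then gives $s'(0)<0$. The last claim follows for small $\eta$.
\end{proof}

Consider a droop inverter with $m_q>0$ whose internal terminal feeds a balanced RL load consuming $P_k+jQ_k$, with matching set points. Its steady-state equations show that $Y_k(0)e_d$ is a nonzero multiple of $(2P_k,\,-2Q_k-1/m_q)^\top$. The independence hypothesis therefore holds whenever $P_k/(2Q_k+1/m_q)$ differs between the two units.

Under \eqref{eq:range} and \eqref{eq:limit}, all the other hypotheses hold for sufficiently light loads, by continuity from no load. In particular, at no load $\psi_1=\psi_2=e_d$, so a weak tie gives $s'(0)\ne0$ in \eqref{eq:first}, and the sign is negative by Theorem~\ref{thm:droop}. For such unequally loaded inverters, no positive tolerance on the unbalance of individual lines guarantees stability on all networks. The construction may require many buses and widely different impedances when $\epsilon$ is small, and the growth may be slow.

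\section{Conclusion}\label{sec:conclusion}
For inverters with fixed time-invariant $dq$ models satisfying A1--A3, stability on every unbalanced RL network has been characterized by pairwise inequalities with one common phase function. The full time-periodic network dynamics are retained, and every failure of the condition is accompanied by an unstable network of lines. Over all strictly passive networks, balanced two-bus systems already decide stability. Over RL line networks they do not: for unloaded droop inverters in the range \eqref{eq:range} the exact limit is \eqref{eq:limit}, and it can lie far below the balanced limit. With unequal local loads, arbitrarily small line unbalance can cause instability.

Two problems remain open here. One is the exact condition when the unbalance of each line is bounded. The other is its extension to units whose own linearization is periodic because their operating point is unbalanced.

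\end{document}
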